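\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\w}{\omega}
\newcommand{\W}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uNe}{\underline{N}^{\epsilon}}

\title[Scaling Laws for Random Fields]{Scaling Laws for Random Fields: \\ A Short Proof From Diagonal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The complexity of a random field can be measured by the number of Karhunen--Lo\`eve terms that carry a prescribed share of its variance. For a stationary field in $d$ dimensions with Sobolev or analytic covariance, Bryson, Zhao and Zhong bounded this number in terms of the correlation length $\sigma$. We prove their theorem in a few lines by testing the covariance operator on indicator functions of small cubes. The proof needs only continuity of the covariance at the origin, and it improves both of their upper bounds to the optimal order $\sigma^{-d}$. With polynomials in place of constants, the same computation gives their bounds in terms of the tolerance.
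\end{abstract}
\maketitle

\section{Introduction}
Let $a(x,\w)$ be a real random field, with $x$ in a compact set $D\subset\R^d$ of positive volume and $\w$ in a probability space $(\W,\Sigma,P)$. How many terms must a sum $\sum_n\phi_n(x)Y_n(\w)$ have if it is to reproduce $a$ with relative root mean square error at most $\epsilon$? The least such number, $\uNe$, is attained by the Karhunen--Lo\`eve (KL) expansion. Bryson, Zhao and Zhong \cite{BZZ} studied its growth for covariances $f(\frac{x-y}{\sigma})$ with a small correlation length $\sigma$. The Cauchy--Schwarz inequality gives $\uNe\ge c\sigma^{-d}$ when $f\in L^2(\R^d)$. Their main theorem \cite[Theorem 3.3]{BZZ} supplies upper bounds: as $\sigma\to0$, with $C=C(D,f,d,\epsilon)$,
\begin{align}
\uNe&\le C\sigma^{-(1+\frac{d}{2(p-d)})d} &&\text{if } f\in H^p(\R^d),\ p>d, \label{eq:old1}\\
\uNe&\le C\sigma^{-d}|\log\sigma|^d &&\text{if $f$ is analytic in } \R^d. \label{eq:old2}
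\end{align}
Their proof estimates each eigenvalue of the covariance operator and then sums the estimates. It rests on finite element approximation and the decay estimates of \cite{ST}. The analytic case also uses Bochner's theorem, continuation to a complex strip, multivariate polynomial approximation and the inversion of a transcendental inequality.

Individual eigenvalues are not needed. The number $\uNe$ depends only on their partial sums, and any orthonormal family bounds a partial sum from below. The normalized indicators of cubes slightly smaller than the correlation length already give $\uNe\le C\sigma^{-d}$ for every $f$ that is continuous at $0$. This contains both \eqref{eq:old1} and \eqref{eq:old2}. The complete proof consists of Lemma \ref{le:fan} and the single display \eqref{eq:key}.

The ingredients are classical. Lemma \ref{le:fan} is Ky Fan's principle \cite{Fan}. The idea of comparing the trace of a positive kernel with its averages over diagonal blocks comes from work on the eigenvalue decay of a fixed kernel, see Reade \cite{Reade} and also \cite{FM}. Kernels of higher smoothness are treated in \cite{Kuhn}, and piecewise constant approximation of random fields in \cite{Su}. We also make no claim to the order $\sigma^{-d}$, which can be extracted from other results. Under integrability assumptions it follows from limit theorems of Szeg\H{o} type \cite{KMS,Bar}. The closest route we know is to rescale two inequalities in Takhanov \cite{Tak}: covering radii in the reproducing kernel Hilbert space bound Kolmogorov widths, and these bound eigenvalue tails by Ismagilov's theorem \cite{Ism}. Our proof keeps only the variational step behind that theorem, and dispenses with the kernel space, the widths and the approximating field.

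A covering argument does not give the rates as $\epsilon\to0$ that \cite{BZZ} also obtains for very smooth $f$. At a fixed length scale, Janz, Akhavan and Tsybakov \cite{JAT} derive rates of this kind from regularity of the kernel space and sampling inequalities. Here they come from the same block computation, together with a Taylor expansion of $f$ at one point.

Section \ref{sec:formulation} fixes the notation. Section \ref{sec:laws} recalls the lower bound, proves the main theorem, treats the dependence on $\epsilon$ and ends with examples. The random matrix results of \cite{BZZ} are independent of \eqref{eq:old1} and \eqref{eq:old2} and are not considered here.

\section{Mathematical Setting}
\label{sec:formulation}
Assume that $a\in L^2(D\times\W)$ is centered and that
\[
C_a(x,y)=E[a(x,\cdot)a(y,\cdot)]=f\Big(\frac{x-y}{\sigma}\Big),\qquad f(0)=1.
\]
The normalization is harmless, since multiplying $a$ by a nonzero constant changes no relative error. We write $|D|$ for the volume of $D$, $L$ for the side of a closed axis-parallel cube containing $D$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(D)$. A function in $H^p(\R^d)$ with $p>d/2$ has an integrable Fourier transform, by the Cauchy--Schwarz inequality. It therefore has a continuous representative, with which it is identified as usual.

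The integral operator $\cC_a$ with kernel $C_a$ is Hilbert--Schmidt and self-adjoint, and $\langle\cC_au,u\rangle=E\langle a,u\rangle^2\ge0$. Hence
\[
\cC_au=\sum_{n\ge1}\lambda_n\langle u,e_n\rangle e_n,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,
\]
with orthonormal $e_n$. Complete the $e_n$ to an orthonormal basis by null vectors of $\cC_a$. Parseval's identity in this basis gives
\begin{equation}
\label{eq:trace}
\sum_{n\ge1}\lambda_n=E\int_Da^2\,dx=|D|,\qquad \sum_{n\ge1}\lambda_n^2=\iint_{D\times D}C_a^2\,dxdy.
\end{equation}
The squared error of the $N$-term KL expansion is $\sum_{n>N}\lambda_n$. By \eqref{eq:trace}, Definition 2.2 of \cite{BZZ} takes the following form.

\begin{definition}
\label{def:N}
For $0<\epsilon<1$, $\uNe$ is the least $N$ such that $\lambda_1+\dots+\lambda_N\ge(1-\epsilon^2)|D|$.
\end{definition}

\section{Scaling Laws for the Complexity of a Random Field}
\label{sec:laws}
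\subsection{The Lower Bound}
We include the lower bound of \cite[Theorems 3.1 and 3.2]{BZZ}, with the argument given there. It serves only to show that our upper bound has the right order.

\begin{theorem}[\cite{BZZ}]
\label{th:lower}
If $I=\int_{\R^d}f^2<\infty$, then $\uNe\ge(1-\epsilon^2)^2|D|I^{-1}\sigma^{-d}$.
\end{theorem}
\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:trace},
\[
(1-\epsilon^2)^2|D|^2\le\Big(\sum_{n\le\uNe}\lambda_n\Big)^2\le\uNe\iint_{D\times D}C_a^2\,dxdy\le\uNe|D|I\sigma^d.\qedhere
\]
\end{proof}

\subsection{Upper Bound Using Continuity}

\begin{lemma}[Ky Fan \cite{Fan}]
\label{le:fan}
If $u_1,\dots,u_M\in L^2(D)$ are orthonormal, then
\[
\sum_{j=1}^M\langle\cC_au_j,u_j\rangle\le\lambda_1+\dots+\lambda_M.
\]
\end{lemma}
\begin{proof}
The left side equals $\sum_n\lambda_nt_n$, where $t_n=\sum_j\langle u_j,e_n\rangle^2$. Bessel's inequality gives $0\le t_n\le1$ and $\sum_nt_n\le M$. Hence
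\[
\sum_n\lambda_nt_n\le M\lambda_M+\sum_n(\lambda_n-\lambda_M)t_n\le M\lambda_M+\sum_{n\le M}(\lambda_n-\lambda_M)=\sum_{n\le M}\lambda_n.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{th:main}
Let $f$ be continuous at $0$, and choose $\delta=\delta(f,\epsilon)>0$ such that $f\ge1-\epsilon^2$ on $[-\delta,\delta]^d$. Then for every $\sigma>0$,
\begin{equation}
\label{eq:main}
\uNe\le\Big\lceil\frac{L}{\delta\sigma}\Big\rceil^d.
\end{equation}
In particular, $\uNe\le(1+L/\delta)^d\sigma^{-d}$ for $\sigma\le1$, and \eqref{eq:old1} and \eqref{eq:old2} hold.
\end{theorem}
\begin{proof}
Cut the cube containing $D$ into $\lceil L/(\delta\sigma)\rceil^d$ equal cubes, each of side at most $\delta\sigma$. Let $Q_1,\dots,Q_M$ be those of their intersections with $D$ that have positive volume. The functions $u_j=|Q_j|^{-1/2}\mathbf{1}_{Q_j}$ are orthonormal, and $C_a\ge1-\epsilon^2$ on each block $Q_j\times Q_j$. By Lemma \ref{le:fan},
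\begin{equation}
\label{eq:key}
\sum_{n=1}^M\lambda_n\ge\sum_{j=1}^M\frac1{|Q_j|}\iint_{Q_j\times Q_j}C_a\,dxdy\ge(1-\epsilon^2)\sum_{j=1}^M|Q_j|=(1-\epsilon^2)|D|.
\end{equation}
Thus $\uNe\le M$, which proves \eqref{eq:main}. In both \eqref{eq:old1} and \eqref{eq:old2} the function $f$ is continuous, and the right side is at least $C\sigma^{-d}$ once $\sigma\le1/e$. So both hold with $C=(1+L/\delta)^d$.
\end{proof}

\begin{remark}
By Theorems \ref{th:lower} and \ref{th:main}, $\uNe$ has exact order $\sigma^{-d}$ for every continuous $f\in L^2(\R^d)$. Hence the exponent in \eqref{eq:old1} is never sharp, contrary to the expectation expressed in \cite[Remark 3.3]{BZZ}. Smoothness affects only the constant, through its dependence on $\epsilon$.
\end{remark}

\subsection{Dependence on the Tolerance Using Smoothness}
The proof in \cite{BZZ} has a by-product \cite[Theorem 3.4]{BZZ}. For $\sigma=1$ and $\epsilon\to0$, it gives $\uNe=O(\epsilon^{-2d/(p-d)})$ in the Sobolev case and $\uNe=O(|\log\epsilon|^d)$ in the analytic case. To recover these rates, we compare $f$ near the origin with a polynomial instead of the constant $1$.

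\begin{proposition}
\label{prop:poly}
Let $k\ge1$ be an integer, let $\delta>0$, and let $q$ be a real polynomial of total degree less than $k$ such that
\[
q(0)=1,\qquad |f-q|\le\epsilon^2k^{-d/2}\quad\text{on }[-\delta,\delta]^d.
\]
Then $\uNe\le k^d\lceil L/(\delta\sigma)\rceil^d$.
\end{proposition}
\begin{proof}
Form the cells $Q_1,\dots,Q_M$ as in the proof of Theorem \ref{th:main}, and let $Q$ be one of them. Let $u_1,\dots,u_r$ be an $L^2(Q)$-orthonormal basis of the polynomials of degree less than $k$, extended by zero outside $Q$. Then $r\le k^d$. The kernel $K(x,y)=\sum_iu_i(x)u_i(y)$ reproduces these polynomials, and its norm in $L^2(Q\times Q)$ is $\sqrt r$. For fixed $y\in Q$, the function $x\mapsto q(\frac{x-y}{\sigma})$ is such a polynomial. Therefore
\[
\int_Qq\Big(\frac{x-y}{\sigma}\Big)K(x,y)\,dx=q(0)=1,\qquad \iint_{Q\times Q}|K|\,dxdy\le k^{d/2}|Q|,
\]
the second by the Cauchy--Schwarz inequality. Writing $f=q+(f-q)$, we get
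\[
\sum_{i=1}^r\langle\cC_au_i,u_i\rangle=|Q|+\iint_{Q\times Q}(f-q)\Big(\frac{x-y}{\sigma}\Big)K(x,y)\,dxdy\ge(1-\epsilon^2)|Q|.
\]
Sum over the cells and apply Lemma \ref{le:fan} to the resulting orthonormal family, which has at most $k^dM$ members.
\end{proof}

\begin{theorem}
\label{th:eps}
The following bounds hold for $0<\sigma\le1$ and $0<\epsilon\le\frac12$, with $C$ independent of $\sigma$ and $\epsilon$.
\begin{enumerate}
\item If $f$ agrees near $0$ with a function in $H^p(\R^d)$ and $0<s<p-\frac d2$, then
\[
\uNe\le C\sigma^{-d}\epsilon^{-2d/s}.
\]
\item If $f$ is analytic near $0$, then
\[
\uNe\le C\sigma^{-d}|\log\epsilon|^d.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $q$ is a Taylor polynomial of $f$ at $0$.

1) Near $0$ we have $f(t)=\int e^{i\xi\cdot t}g(\xi)\,d\xi$ with $(1+|\xi|)^pg\in L^2(\R^d)$. Since $p-s>d/2$, the Cauchy--Schwarz inequality gives $(1+|\xi|)^sg\in L^1(\R^d)$. Put $k=\lceil s\rceil$. For real $\theta$, Taylor's formula gives
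\[
\Big|e^{i\theta}-\sum_{j<k}\frac{(i\theta)^j}{j!}\Big|\le\min\big(|\theta|^k,2|\theta|^{k-1}\big)\le2|\theta|^s.
\]
So the polynomial $q(t)=\operatorname{Re}\sum_{j<k}\frac1{j!}\int(i\xi\cdot t)^jg(\xi)\,d\xi$ satisfies $q(0)=f(0)=1$ and $|f(t)-q(t)|\le A|t|^s$ near $0$, where $A=2\int|\xi|^s|g|\,d\xi$. Proposition \ref{prop:poly} now applies with $\delta=c\,\epsilon^{2/s}$, for a small constant $c=c(f,s,d)>0$.

2) Fix $\delta>0$ such that $f(t)=\sum_\alpha c_\alpha t^\alpha$ on $[-\delta,\delta]^d$ and $A=\sum_\alpha|c_\alpha|(4\delta)^{|\alpha|}<\infty$. On this cube, $q(t)=\sum_{|\alpha|<k}c_\alpha t^\alpha$ satisfies
\[
k^{d/2}|f-q|\le Ak^{d/2}4^{-k}\le B\,2^{-k},
\]
with $B\ge1$ independent of $k$. Proposition \ref{prop:poly} applies with $k=\lceil\log_2(B\epsilon^{-2})\rceil=O(|\log\epsilon|)$.
\end{proof}

Taking $\sigma=1$, and $s=p-d$ in the first part, we obtain \cite[Theorem 3.4]{BZZ}. Any $s$ strictly between $p-d$ and $p-d/2$ gives a better exponent.

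\begin{remark}
The upper bounds hold, with the same proofs and constants, when volume is replaced by counting measure on points $x_1,\dots,x_n\in D$. For the covariance matrix with entries $f(\frac{x_i-x_j}{\sigma})$, the number $\uNe$ is therefore bounded independently of the number and position of the points. This agrees with the plateau under grid refinement reported in \cite[Section 3.3]{BZZ}.
\end{remark}

\subsection{Examples}
We apply Theorem \ref{th:main} on $D=[0,1]^d$ to the two kernels tested numerically in \cite{BZZ}. Both are square integrable, so Theorem \ref{th:lower} gives lower bounds of the same order in $\sigma$.

\medskip
{\bf Example 1: Gaussian kernel.} For $f(t)=e^{-|t|^2}\ge1-|t|^2$ we may take $\delta=\epsilon/\sqrt d$. This gives $\uNe\le\lceil\sqrt d/(\epsilon\sigma)\rceil^d$, without the logarithm of \eqref{eq:old2}.

\medskip
{\bf Example 2: exponential kernel.} For $f(t)=e^{-|t|}\ge1-|t|$ we may take $\delta=\epsilon^2/\sqrt d$. This gives $\uNe\le\lceil\sqrt d/(\epsilon^2\sigma)\rceil^d$. The Fourier transform of $f$ is a multiple of $(1+|\xi|^2)^{-(d+1)/2}$, so $f\in H^p(\R^d)$ exactly when $p<1+d/2$. Thus \eqref{eq:old1} gives a power of $\sigma^{-1}$ larger than $2$ on the interval, and does not apply on the square. Theorems \ref{th:lower} and \ref{th:main} establish the linear and quadratic growth seen in those experiments.

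\end{document}
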